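# Lag and Acceleration in Gradient Methods with Dynamic Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the gradient method can solve a bilinearly coupled minimax problem when the inner maximizer comes from a dynamic inexact oracle of prescribed accuracy. Accuracy is measured by the *lag* $\tau$, the number of iterations by which the oracle can miss a steadily moving maximizer. Over all time-invariant oracles that act linearly on quadratics, the best worst-case number of iterations per digit is of order $\kappa_f+\kappa/(1+\tau)+\sqrt\kappa$, where $\kappa_f+\kappa$ is the primal condition number. An accurate oracle therefore rules out acceleration. For the same lag, Nesterov's method can either divide or multiply the term $\kappa$ by that lag, depending only on which variable it reports.

## I. Introduction

This paper concerns the minimax problem
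$$\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^m}\ f(x)+y^TAx-g(y),\tag{1}$$
where $f$ and $g$ are smooth and convex, $g$ is strongly convex, and $A$ is injective. Its saddle point $(x^\star,y^\star)$ is unique. Linear $f$ corresponds to minimizing $g$ under equality constraints.

The primal objective $p(x)=f(x)+g^*(Ax)$ has gradient $\nabla f(x)+A^T\phi(Ax)$, where $\phi=\nabla g^*$. Evaluating $\phi$ means solving the inner problem, so one usually runs
$$x^{k+1}=x^k-\eta\,(\nabla f(x^k)+A^Ty^k),\tag{2}$$
where $y^k$ comes from a warm-started solver with input $u^k=Ax^k$. Han [1] calls such a solver a *dynamic inexact oracle*. One gradient step per call gives the primal-dual gradient method (PDGM). Han proves convergence for a family of oracles by a small-gain argument, and reports an experiment in which an oracle based on Nesterov's method outperforms the PDGM.

In that analysis, as in earlier work on inexact gradients [2], [3], the guarantee improves as the oracle approaches the exact one. We ask how the *best achievable* rate of (2) depends on the accuracy of the oracle. The dependence turns out to run in the opposite direction.

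*Contribution:* Let $\kappa_f$ and $\kappa$ be the parts of the condition number of $p$ due to $f$ and to $g^*(Ax)$. We prove that the optimal number of iterations per digit, over oracles of lag at most $\tau$, is
$$T^\star(\tau)\asymp\kappa_f+\frac{\kappa}{1+\tau}+\sqrt\kappa\tag{3}$$
(Theorem 7). The lower bound allows any finite memory and any amount of computation on $g$. It is attained with one gradient of $g$ per call for every order of lag that such oracles can have. We also find the worst-case order for the Nesterov oracle of [1], for all condition numbers (Theorem 12). It is worse than that of the exact oracle.

It is known that damping an inner solve can act as momentum. This happens in generalized SOR for linear saddle-point systems [4] and in the primal-dual interpretation of Nesterov's method [5]. The optimality of the order $\sqrt\kappa$ among first-order methods is also known [6]–[8]. What is new, to our knowledge, is that lag is necessary, and that (3) gives the whole trade-off.

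## II. Mathematical Preliminaries

Norms are Euclidean. We write $\Delta a^k=a^{k+1}-a^k$, and $a\asymp b$ if $a/b$ lies between two positive absolute constants. The class $\mathcal S(\mu,\beta)$ consists of the $\mu$-strongly convex functions with $\beta$-Lipschitz gradient, and $\psi^*$ is the convex conjugate of $\psi$.

**Proposition 1** (Standard facts).

1. If $g\in\mathcal S(\mu,\beta)$ with $\mu>0$, then $g^*\in\mathcal S(1/\beta,1/\mu)$ and $\nabla g^*=(\nabla g)^{-1}$.
2. If $\psi\in\mathcal S(0,\beta)$ and $s=\nabla\psi(v)$, then for every $q$,
$$0\le\psi(q)+\psi^*(s)-\langle s,q\rangle\le\tfrac\beta2\|q-v\|^2.\tag{4}$$
The left inequality holds for all $s$. If also $\psi(0)=0$ and $\nabla\psi(0)=0$, then $\psi$ and $\psi^*$ are nonnegative, both vanish at $0$, and $\|s\|^2\le2\beta\psi^*(s)$.
3. Let a real polynomial of degree at most $k$ have modulus at most $C$ on $[b_1,b_2]$. Then its modulus at $b_1-d(b_2-b_1)$, $d\ge0$, is at most $Ce^{2k\sqrt d}$.

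See [9] for the convex analysis. Item 3 is the extremal property of Chebyshev polynomials [10].

## III. The Lag of a Dynamic Inexact Oracle

We first define the two quantities related by (3). We then give three oracles whose lag is set by one parameter.

### A. Lag and time constant

**Assumption 2.** We have $f\in\mathcal S(0,\beta_f)$, $g\in\mathcal S(\mu,\beta)$, and $\sigma_{\min}^2I\preceq A^TA\preceq\sigma_{\max}^2I$. The five constants are fixed, with $\mu>0$ and $\sigma_{\max}^2\ge2\sigma_{\min}^2>0$.

The last condition can always be met by at most doubling $\sigma_{\max}^2$. Put
$$\mu_p=\frac{\sigma_{\min}^2}{\beta},\qquad b=\frac{\sigma_{\max}^2}{\mu},\qquad \kappa=\frac b{\mu_p},\qquad\kappa_f=\frac{\beta_f}{\mu_p},\qquad\kappa_g=\frac\beta\mu .$$
Then $p\in\mathcal S(\mu_p,\beta_f+b)$ and $\kappa\ge2\kappa_g$.

An *oracle* $\mathcal G$ assigns to each $g$ a system with finite-dimensional state,
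$$\xi^{k+1}=\Phi(\xi^k,u^k),\qquad y^k=\Psi(\xi^k,u^k),\tag{5}$$
such that $u^k\to u$ implies $y^k\to\phi(u)$. The maps may depend in any way on $g$ and on the five constants. They may not depend on $f$ or $A$, which excludes preconditioning by $(A^TA)^{-1}$.

The oracle is *linear on quadratics* if $\Phi$ and $\Psi$ are linear whenever $g(y)=\frac12y^THy$. This holds for the exact oracle, for all oracles constructed in [1], and for any fixed number of gradient, momentum or proximal steps with fixed coefficients.

**Definition 3** (Lag and time constant). The *lag* of an oracle that is linear on quadratics is the least $\tau$ with the following property. For all $\mu I\preceq H\preceq\beta I$ and all vectors $d$, the input $u^k=(k+1)Hd$ and initial state $\xi^0=0$ give
$$\|y^k-(k+1)d\|\le\tau\|d\|\qquad(k\ge0).$$
The *time constant* $T(\mathcal G,\eta)$ is the infimum of all $T>0$ such that (2) and (5) give $\|x^k-x^\star\|+\|y^k-y^\star\|=O(e^{-k/T})$, from every initial state and on every problem satisfying Assumption 2. We set $T(\mathcal G)=\inf_{\eta>0}T(\mathcal G,\eta)$.

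In the definition of lag, the exact output $\phi(u^k)=(k+1)d$ starts from rest and moves at constant velocity. The error never exceeds the distance that it travels in $\tau$ iterations. In particular, the lag is at most the $\ell_\infty$-gain from the increments of $\phi(u^k)$ to the errors $y^k-\phi(u^k)$. A gain of this kind is what enters the small-gain argument of [1].

### B. Oracles with adjustable lag

For a parameter $\theta\in(0,1]$, let $\nu=(1-\theta)/\theta$. The *proximal oracle* $\mathcal P_\theta$, defined for $\theta\le\frac12$, is
$$z^{k+1}=\arg\min_z\Big\{g(z)-\langle u^k,z\rangle+\tfrac{\mu\nu}2\|z-z^k\|^2\Big\},\qquad y^k=2z^{k+1}-z^k.\tag{6}$$
Together with (2), it forms the Condat–Vũ method [11], [12], which extends that of Chambolle and Pock [13].

For $\theta\le\kappa_g^{-1/2}$, Nesterov's method [14] for the inner problem is
$$\begin{aligned}v^k&=(q^k+\theta z^k)/(1+\theta),\\ z^{k+1}&=(1-\theta)z^k+\theta v^k-\tfrac\theta\mu(\nabla g(v^k)-u^k),\\ q^{k+1}&=(1-\theta)q^k+\theta z^{k+1}.\end{aligned}\tag{7}$$
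With $\gamma=(1-\theta)/(1+\theta)$, eliminating $z$ gives
$$q^{k+1}=v^k-\tfrac{\theta^2}\mu(\nabla g(v^k)-u^k),\qquad v^{k+1}=q^{k+1}+\gamma\Delta q^k.\tag{8}$$
We consider two outputs of this recursion:
$$\mathcal N_\theta:\ y^k=q^k,\qquad\qquad\mathcal E_\theta:\ y^k=2z^{k+1}-z^k.$$
The oracle of [1, Cor. 11] is $\mathcal N_\theta$ with $\theta=\kappa_g^{-1/2}$. Coupling through an extrapolated $z$, as in $\mathcal E_\theta$, is a device from accelerated primal-dual methods [15], [16].

**Proposition 4.** The systems $\mathcal P_\theta$, $\mathcal N_\theta$ and $\mathcal E_\theta$ are oracles, with lags at most $1/\theta$, $6/\theta$ and $10/\theta$, respectively. For $\theta\le\frac13$, each lag is at least $1/(3\theta)$.

The proof uses Nesterov's Lyapunov function with a moving input. The following lemma is proved in the Appendix.

**Lemma 5.** Along (7), let
$$U^k=g(q^k)+g^*(u^k)-\langle u^k,q^k\rangle+\tfrac\mu2\|z^k-\phi(u^k)\|^2.$$
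Then $U^k\ge\frac\mu2(\|q^k-\phi(u^k)\|^2+\|z^k-\phi(u^k)\|^2)$ and
$$\sqrt{U^{k+1}}\le(1-\theta/2)\sqrt{U^k}+\|\Delta u^k\|/\sqrt\mu.\tag{9}$$

*Proof of Proposition 4:* In (6), the map $z^k\mapsto z^{k+1}$ is a resolvent with fixed point $\phi(u^k)$ and Lipschitz constant $1-\theta$. Its reflection $z^k\mapsto y^k$ is nonexpansive. Choosing $u^{-1}$ so that $z^0=\phi(u^{-1})$, we get
$$\|y^k-\phi(u^k)\|\le\|z^k-\phi(u^k)\|\le\sum_{j=0}^k(1-\theta)^{k-j}\|\phi(u^j)-\phi(u^{j-1})\|.\tag{10}$$
Thus $\mathcal P_\theta$ is an oracle with lag at most $1/\theta$. By (9), a convergent input gives $U^k\to0$, so $\mathcal N_\theta$ and $\mathcal E_\theta$ are oracles too.

To bound their lags, diagonalize $H$ and take $g(y)=hy^2/2$ and $d=1$. Recursion (7) has the particular solution $q^k=k-\ell$, $z^k=q^k+\nu$, where
$$\ell=(1-\gamma)\Big(\frac{\mu}{\theta^2h}-1\Big)\in\Big[0,\frac{2\mu}{\theta h}\Big].$$
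Its output error is $-(1+\ell)$ for $\mathcal N_\theta$ and $1/\theta-\ell$ for $\mathcal E_\theta$. These have moduli at most $3/\theta$ and $1/\theta$.

The actual solution differs from it by a zero-input solution starting at $(q,z)=(\ell,\ell-\nu)$. For this difference, $2U^0/\mu=(h/\mu)\ell^2+(\ell-\nu)^2\le8/\theta^2$. By Lemma 5, both of its components have modulus at most $3/\theta$ and tend to zero. The upper bounds follow.

For $h=\mu$ we have $\ell=2\nu$, and $\mathcal P_\theta$ has the same output as $\mathcal E_\theta$. The limiting errors have moduli $2/\theta-1$ and $1/\theta-2$, which gives the lower bounds. ∎

*Remark 6.* An oracle that evaluates $\nabla g$ once per call, and otherwise forms fixed linear combinations, has $1+\tau=\Omega(\sqrt{\kappa_g})$; compare the tracking bounds in [17]. Indeed, take $g(y)=hy^2/2$, $u^j=j+1$ and $k=\lceil2\tau\rceil$. Then $1-hy^k/(k+1)$ is a polynomial in $h$ of degree at most $k+2$. It equals $1$ at $h=0$ and has modulus at most $\frac12$ on $[\mu,\beta]$, so Proposition 1 gives the claim. Hence $\mathcal E_\theta$ covers every order of lag available to such oracles.

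## IV. Convergence Analysis

We now state the main result. We prove its lower bound first, then its upper bound, and finally compare with $\mathcal N_\theta$.

**Theorem 7.** For $\tau\ge0$, let $T^\star(\tau)$ be the infimum of $T(\mathcal G)$ over oracles that are linear on quadratics and have lag at most $\tau$. Then
$$T^\star(\tau)\asymp\kappa_f+\frac\kappa{1+\tau}+\sqrt\kappa .$$
If $\tau\ge30\sqrt{\kappa_g}$, this order is attained by an oracle $\mathcal E_\theta$, which evaluates $\nabla g$ once per call.

### A. The lower bound

**Theorem 8.** If $\mathcal G$ is linear on quadratics and has lag at most $\tau$, then for every $\eta>0$,
$$T(\mathcal G,\eta)\ge\max\Big\{\frac1{8\eta\mu_p},\ \frac{\kappa_f}{32},\ \sqrt{\frac\kappa8},\ \frac\kappa{512(1+\tau)}\Big\}.$$

The proof rests on the following property of stable families of polynomials, proved in the Appendix.

**Lemma 9.** Let $P(w,t)=P_0(w)+tP_1(w)+t^2P_2(w)$ be a polynomial with $P(0,t)\equiv1$. Suppose that $P(w,t)\ne0$ for all complex $|w|<R$ and all $t\in[-1,1]$. Then
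$$(R-r)^2|P_2(r)|\le4rR\,|P_0(r)|\qquad(0<r<R).$$

*Proof of Theorem 8:* Fix a finite $T>T(\mathcal G,\eta)$, and put $R=e^{1/T}$ and $\epsilon=\eta\mu_p$. We use problems with $n=1$, $f(x)=cx^2/2$, $g(y)=\frac12y^THy$ and $A=a\in\mathbb R^m$.

For a given $H$, pass to a minimal realization $(A_o,B_o,C_o,D_o)$ of the oracle. This creates no new trajectories $(x^k,y^k)$. Define
$$G(w)=D_o+wC_o(I-wA_o)^{-1}B_o,\qquad Q(w)=\det(I-wA_o).$$
The impulse response tends to zero, so $Q$ has no zeros in $|w|\le1$. Constant inputs show that $G(1)=H^{-1}$.

The closed-loop state $(x,\xi)$ is observable from $(x,y)$. Hence the closed-loop matrix $A_{\rm cl}$ has spectral radius at most $1/R$. A Schur complement gives
$$\det(I-wA_{\rm cl})=Q(w)\big[1-w+\eta w(c+a^TG(w)a)\big]\ne0\qquad(|w|<R).\tag{11}$$

*Step 1: The step size limits the rate.* Take $m=1$, $H=\beta$, $c=0$ and $a^2=\lambda\sigma_{\min}^2$ with $\lambda\in[1,2]$. By (11), the rational function
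$$M(w)=\frac{w-1}{\epsilon w\beta G(w)}$$
omits $[1,2]$ in $|w|<R$. Also $M(1)=0$ and $M'(1)=1/\epsilon$. Therefore $K=2(1-M)/(2-M)$ is analytic in $|w-1|<R-1$ and omits $(-\infty,0]$.

The function $\sqrt K$ has positive real part in this disc. At the center, its value is $1$ and its derivative is $-1/(4\epsilon)$. Carathéodory's inequality bounds the modulus of this derivative by $2/(R-1)$. Thus
$$1/T\le R-1\le8\epsilon.\tag{12}$$

*Step 2: The term $\kappa_f$.* Fix admissible $H$ and $a$, and let $c=\beta_ft^2$. Apply Lemma 9 to (11), divide by $r$, and let $r\to0$. This gives $\eta\beta_f\le4$, so $T\ge\kappa_f/32$ by (12).

*Step 3: The term $\sqrt\kappa$.* Take $c=0$, $H=\operatorname{diag}(\mu,\beta)$ and $a=(t\sigma_{\max}/\sqrt2,\ \sigma_{\min})^T$. This problem is admissible for $t\in[-1,1]$, and $G$ does not depend on $t$. After cancelling $rQ(r)$, Lemma 9 gives
$$\frac{(R-r)^2}R\,\epsilon\kappa\,|\mu G_{11}(r)|\le8\,|1-r+\epsilon r\beta G_{22}(r)|\qquad(0<r\le1).\tag{13}$$
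At $r=1$ this reads $(R-1)^2/R\le8/\kappa$. Since $(R-1)^2/R=4\sinh^2(1/(2T))\ge T^{-2}$, we obtain $T\ge\sqrt{\kappa/8}$.

*Step 4: The lag limits the step size.* The errors in Definition 3 have generating function $(G(w)H-I)d/(1-w)^2$, and their norms are at most $\tau\|d\|$. Hence
$$\|G(r)H-I\|\le\tau(1-r)\qquad(0<r<1).$$
Choose $r=1-s$ with $s=1/(2+2\tau)$. Then $\mu G_{11}(r)\ge\frac12$ and $|\beta G_{22}(r)|\le\frac32$. Since $(R-r)^2/R\ge s^2$, inequality (13) yields
$$\epsilon\,(\kappa s^2-24)\le16s.$$
If $1+\tau\le\sqrt\kappa/14$, then $\kappa s^2\ge49$, so $\epsilon\le32/(\kappa s)=64(1+\tau)/\kappa$. The last bound of the theorem now follows from (12). If $1+\tau>\sqrt\kappa/14$, it follows from Step 3. ∎

Conformal arguments of this kind originate in gain-margin theory [18]. They have been used to show that additional memory cannot improve on the optimal momentum rate [19], [20]. Those bounds use the value of the transfer function at $w=1$, as Step 3 does. The new ingredient is that lag controls it at distance about $1/\tau$ from that point. The two-dimensional family in Step 3 is what produces the full $\kappa$ even though the oracle knows $H$.

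Time invariance can be dropped when $A$ is ill-conditioned relative to $\tau$, provided accuracy is measured by an $\ell_2$-gain. This covers preset restarts and preset schedules of inner iterations. The proof is in the Appendix.

**Proposition 10.** Consider the problems with $m=n=1$, $f=0$, $g(y)=hy^2/2$, $h\in\{\mu,\beta\}$ and $A\in[\sigma_{\min},\sigma_{\max}]$. Suppose that a possibly time-varying solver satisfies
$$y^k-\phi(u^k)=\sum_{j=1}^kB^h_{kj}\,(\phi(u^j)-\phi(u^{j-1})),$$
where each $B^h$ is a fixed real lower triangular matrix of $\ell_2$-operator norm at most $\tau$. Suppose also that $\sigma_{\max}/\sigma_{\min}\ge72(1+\tau)$. If (2) gives $|x^k|\le Ce^{-k/T}|x^0|$ on all these problems with one constant $C$, then $T=\Omega(\kappa/(1+\tau))$, with an absolute implied constant.

### B. Oracles that attain the bound

**Theorem 11.** Let $\mathcal G$ be $\mathcal P_\theta$ with $\theta\le\frac12$, or $\mathcal E_\theta$ with $\theta\le1/(3\sqrt{\kappa_g})$. For $\eta=1/(2\beta_f+8\theta b)$,
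$$T(\mathcal G,\eta)\le30\,(2\kappa_f+8\theta\kappa+1/\theta).$$

This step size grows with the lag, whereas the step size certified in [1] shrinks. The proof, given in the Appendix, starts from the usual primal-dual energy [13]. The dissipation of that energy controls a moving average of $x^k$. A second estimate, in the spirit of Zames–Falb multipliers [21], passes from the average to $x^k$ itself.

The second estimate avoids an additive term $\sigma_{\max}^2/\sigma_{\min}^2$, which would spoil (3) for large lags. Such a term appears in [16, eq. (30)]. It is removed by inner loops in [6], [7], and by momentum and correction terms in [8]. Theorem 11 shows that it is already absent for the unmodified Condat–Vũ method.

*Proof of Theorem 7:* Theorem 8 gives the lower bound. For $\tau<2$, use the exact oracle with $\eta=1/(\beta_f+b)$, whose time constant is at most $\kappa_f+\kappa$. For $\tau\ge2$, use $\mathcal P_\theta$ with $1/\theta=\min\{\tau,2\sqrt\kappa\}$. For $\tau\ge30\sqrt{\kappa_g}$, one may instead use $\mathcal E_\theta$ with $1/\theta=\min\{\tau/10,3\sqrt\kappa\}$. Proposition 4 bounds the lags, and Theorem 11 bounds the time constants. ∎

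By (10), the oracle $\mathcal P_\theta$ has $\ell_\infty$-gain at most $1/\theta$ for every $g$ and every input. Hence (3) remains true if "lag" is replaced by this gain, and it is not a feature of ramp inputs or of quadratics.

### C. Nesterov's method with its usual output

Convergence with $\mathcal N_\theta$ was established in [1] for sufficiently small $\kappa_g$, using a numerical certificate. The next theorem removes this restriction and gives the order of the rate.

**Theorem 12.** For every $0<\theta\le\kappa_g^{-1/2}$,
$$\max\Big\{\frac{\kappa_f}{32},\frac\kappa{16\theta}\Big\}\le T(\mathcal N_\theta)\le2\kappa_f+\frac{10\kappa}\theta .$$

*Proof:* Take $m=n=1$, $f=0$, $g(y)=\mu y^2/2$ and $A=\sigma_{\max}$. Then $\mu G(w)=\theta^2w/(1-(1-\theta)w)^2$. If $T(\mathcal N_\theta,\eta)$ is finite, (11) shows that the roots $\zeta_1,\zeta_2,\zeta_3$ of
$$(\zeta-1)(\zeta-1+\theta)^2+\eta b\theta^2\zeta$$
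lie in the open unit disc. In terms of their elementary symmetric functions $e_i$,
$$0<\prod_{i<j}(1-\zeta_i\zeta_j)=1-e_2+e_1e_3-e_3^2=\theta^3(2-\theta)-\eta b\theta^2 .$$
Thus $\eta\mu_p<2\theta/\kappa$, and Theorem 8 gives both lower bounds.

For the upper bound, let $1/\eta=\beta_f+5b/\theta$. Iteration (2) gives $\nabla p(x^k)+\Delta x^k/\eta=-A^T(q^k-\phi(u^k))$, whose squared norm is at most $2bU^k$ by Lemma 5. Expanding this square and using the smoothness of $p$,
$$p(x^{k+1})-p(x^k)\le-\frac\eta2\|\nabla p(x^k)\|^2-\Big(\frac1{2\eta}-\frac{\beta_f+b}2\Big)\|\Delta x^k\|^2+\eta bU^k.$$
Squaring (9) and using convexity of the square,
$$U^{k+1}\le(1-\theta/2)U^k+(2b/\theta)\|\Delta x^k\|^2.$$
In the sum of these inequalities, the coefficient of $\|\Delta x^k\|^2$ is nonpositive. Moreover, $\theta/2-\eta b\ge\eta\mu_p$ and $\|\nabla p(x)\|^2\ge2\mu_p(p(x)-p(x^\star))$. So $p(x^k)-p(x^\star)+U^k$ contracts by the factor $1-\eta\mu_p$, and $T(\mathcal N_\theta,\eta)\le2/(\eta\mu_p)$. ∎

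For linear $f$, the results give the following orders, each of which is tight.

| Oracle | $1/\theta$ | Lag | Time constant |
|---|---|---|---|
| $\mathcal N_\theta$ | $3\sqrt{\kappa_g}$ | $\sqrt{\kappa_g}$ | $\kappa\sqrt{\kappa_g}$ |
| Exact | – | $0$ | $\kappa$ |
| $\mathcal E_\theta$ | $3\sqrt{\kappa_g}$ | $\sqrt{\kappa_g}$ | $\kappa/\sqrt{\kappa_g}$ |
| $\mathcal E_\theta$ | $3\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

*Remark 13.* The experiment in [1] uses linear $f$ and quadratic $g$. Our lower bound $\kappa\sqrt{\kappa_g}/16$ for its Nesterov oracle uses only such problems. On this class, the PDGM with inner step $1/\beta$ and $\eta=1/(2b)$ has time constant at most $2\kappa$.

To see this, let $1+\lambda$ be an eigenvalue of the PDGM, so that $\lambda x=-\eta A^Ty$ and $(H+\beta\lambda I)y=Ax$ with $y\ne0$. Eliminating $x$ and taking Rayleigh quotients gives $\beta\lambda^2+h\lambda+c=0$, with $h\in[\mu,\beta]$ and $c\in[0,\mu/2]$. A nonreal $\lambda$ has $|1+\lambda|^2=1-(h-c)/\beta\le1-1/\kappa$. A real $\lambda$ lies in $[-1,0]$. If it exceeds $-1/\kappa_g$, then $-\lambda x=\eta A^T(H+\beta\lambda I)^{-1}Ax$, which forces $-\lambda\ge\eta\mu_p=1/(2\kappa)$.

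For large $\kappa_g$, the advantage observed in that experiment is therefore reversed in the worst case.

## V. Conclusions

We have determined, up to absolute constants, the best rate of the gradient method as a function of the lag of its oracle. A speed-up over the exact oracle requires a proportional lag. That much lag also suffices, until the floor $\kappa_f+\sqrt\kappa$ is reached. For linear $f$, reaching the floor requires slowing an optimally tuned first-order inner solver by a factor of order $\sigma_{\max}/\sigma_{\min}$. Lag alone does not guarantee a speed-up, as the two outputs of Nesterov's method show.

The lower bounds assume a constant outer step size and a linear response on quadratics. They do not cover adaptive inner solvers such as conjugate gradients, and they cover time-varying solvers only in the range of Proposition 10.

## Appendix

*Proof of Lemma 5:* The lower bound on $U^k$ is strong convexity. For (9), first hold $u$ fixed and follow the standard argument [14]. After translating and subtracting an affine function from $g$, we may assume $u=0$, $\phi(u)=0$ and $g(0)=0$. A superscript $+$ denotes the next iterate.

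Let $\hat z=(1-\theta)z+\theta v$. Then $z^+=\hat z-\frac\theta\mu\nabla g(v)$ and $\theta\hat z=v-(1-\theta)q$. Since $\theta^2/\mu\le1/\beta$, (8) gives $g(q^+)\le g(v)-\frac{\theta^2}{2\mu}\|\nabla g(v)\|^2$. Hence
$$\begin{aligned}g(q^+)+\tfrac\mu2\|z^+\|^2&\le(1-\theta)\big[g(v)+\langle\nabla g(v),q-v\rangle\big]+\theta\big[g(v)-\langle\nabla g(v),v\rangle\big]+\tfrac\mu2\|\hat z\|^2\\&\le(1-\theta)g(q)-\tfrac{\theta\mu}2\|v\|^2+\tfrac\mu2\|\hat z\|^2\\&\le(1-\theta)\big(g(q)+\tfrac\mu2\|z\|^2\big).\end{aligned}$$

Next hold $(q,z)$ fixed and replace $u$ by $u+d$. Since $g^*$ is $1/\mu$-smooth, $U$ increases by at most
$$(\|q-\phi(u)\|+\|z-\phi(u)\|)\|d\|+\|d\|^2/\mu\le2\sqrt{U/\mu}\,\|d\|+\|d\|^2/\mu.$$
So $\sqrt U$ increases by at most $\|d\|/\sqrt\mu$. Combine the two estimates using $\sqrt{1-\theta}\le1-\theta/2$. ∎

*Proof of Lemma 9:* Since $P_1(0)=P_2(0)=0$, the function
$$W(w,\zeta)=P\big(w\zeta^2,(\zeta+\zeta^{-1})/2\big)$$
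is a polynomial. It has no zeros with $|w|<R$ and $|\zeta|=1$. By the argument principle, the number of zeros of $W(w,\cdot)$ in the unit disc is the same for all $|w|<R$. This number is zero because $W(0,\cdot)\equiv1$.

Let $t\in\mathbb C$ satisfy $P(r,t)=0$, and write $t=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$. Then $W(r/\zeta^2,\zeta)=0$, so $|\zeta|^2\le r/R$. Therefore
$$|t|\ge\frac{|\zeta|^{-1}-|\zeta|}2\ge\frac{R-r}{2\sqrt{rR}}.$$
If $P_2(r)\ne0$, the two roots of $P(r,\cdot)$ have product $P_0(r)/P_2(r)$, and the claim follows. If $P_2(r)=0$, there is nothing to prove. ∎

*Proof of Proposition 10:* Let $x^0=1$ and $\lambda=\eta A^2/h$. The iteration reads
$$\Delta x^k=-\lambda\Big(x^k+\sum_{j=1}^kB^h_{kj}\Delta x^{j-1}\Big).$$
For fixed $h$, the iterate $x^k(\lambda)$ is thus a polynomial of degree at most $k$, with $x^k(0)=1$.

Let $\lambda$ be complex with $|\lambda|\le\lambda_0:=1/(3+3\tau)$. For $0<r\le1$ and an integer $K\ge0$, write $\|a\|_*^2=\sum_{k=0}^Kr^{2k}|a^k|^2$. The gain bound holds on every initial segment, and hence for nonincreasing weights. So $\|\Delta x+\lambda x\|_*\le\frac13\|\Delta x\|_*$, which implies
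$$\|\Delta x\|_*\le\tfrac32|\lambda|\,\|x\|_*,\qquad\|\Delta x+\lambda x\|_*\le\tfrac12|\lambda|\,\|x\|_*.$$
The ratio $\|x+\Delta x\|_*/\|x\|_*$ is therefore at most $1+\frac32|\lambda|$. At $\lambda=-\lambda_0$ it is at least $1+\lambda_0/2$. Take $1/r$ equal to each of these bounds in the identity
$$r^2\|x+\Delta x\|_*^2-\|x\|_*^2=r^{2K+2}|x^{K+1}|^2-1.$$
This gives
$$|x^k(\lambda)|\le e^{3k|\lambda|/2},\qquad|x^k(-\lambda_0)|\ge(1+\lambda_0/2)^k\ge e^{k\lambda_0/3}.\tag{14}$$

Take $h=\mu$. Then $|x^k|\le C$ on $[b_1,b_2]=[\eta\sigma_{\min}^2/\mu,\ \eta b]$, and $b_1/b_2\le\lambda_0^2/576$. Comparing (14) with Proposition 1 as $k\to\infty$,
$$\frac{\lambda_0^2}{36}\le\frac{b_1+\lambda_0}{b_2-b_1}\le\frac{2(b_1+\lambda_0)}{b_2}.$$
Hence $b_2\le144/\lambda_0$. For $\epsilon=\eta\mu_p=b_2/\kappa$, this gives $\epsilon\le432(1+\tau)/\kappa$ and $\epsilon\le b_1\le\lambda_0/4$.

Now take $h=\beta$. Then $|x^k|\le Ce^{-k/T}$ on $[\epsilon,2\epsilon]$, and $|x^k|\le e^{6k\epsilon}$ on $|\lambda|=4\epsilon$ by (14). Let $\omega>0$ be the harmonic measure of the slit, seen from $0$, in $\{|\lambda|<4\epsilon\}\setminus[\epsilon,2\epsilon]$. By scaling, $\omega$ is an absolute constant. The two-constants theorem [22] bounds the subharmonic function $\log|x^k|$ by the harmonic average of its boundary bounds:
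$$0=\log|x^k(0)|\le\omega(\log C-k/T)+(1-\omega)\,6k\epsilon .$$
Letting $k\to\infty$ gives $T\ge\omega/(6\epsilon)$, as required. ∎

*Proof of Theorem 11:* Move $(x^\star,y^\star)$ to the origin, and subtract from $f$ and $g$ their tangent planes there. The recursions keep their form because $\nabla f(x^\star)+A^Ty^\star=0$ and $\nabla g(y^\star)=Ax^\star$. Put $\psi=g-\frac\mu2\|\cdot\|^2\in\mathcal S(0,\beta)$. Then $f,f^*,\psi,\psi^*$ are nonnegative and vanish at $0$.

For $\mathcal E_\theta$, let $\nu'=\nu$. For $\mathcal P_\theta$, let $\nu'=0$, $q^k=z^k$ and $v^k=z^{k+1}$. We omit the index $k$, write $+$ for $k+1$, and take all sums over $k\ge0$. With $s=\nabla\psi(v)$, both oracles satisfy
$$Ax=\mu z^++\mu\nu\Delta z+s,\qquad z^+=q^++\nu'\Delta q,\qquad y=z^++\Delta z.\tag{15}$$

Define
$$J=\tfrac\mu8\big(\nu\|\Delta z\|^2+\nu'\|\Delta q\|^2\big),\qquad\delta=\tfrac\beta2\|q^+-v\|^2.$$
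We have $\delta\le\theta J$. For $\mathcal P_\theta$ this holds because $\delta=0$. For $\mathcal E_\theta$ it follows from $q^+-v=\frac\theta{1+\theta}(\Delta z+\Delta q)$, together with $\beta\theta^2\le\mu/9$ and $(1+\theta)^{-2}\le1-\theta=\theta\nu$.

The step size satisfies $\eta\beta_f\le\frac12$ and $\eta\sigma_{\max}^2\le\mu\nu/4$. Hence, for all vectors $a$ and $c$,
$$|\langle Aa,c\rangle|\le\tfrac1{4\eta}\|a\|^2+\tfrac{\mu\nu}4\|c\|^2.\tag{16}$$
We also use the following identity, valid for any sequence $a$ in $\mathbb R^n$:
$$\langle Aa^+,y\rangle=\langle Aa,z^+\rangle+\Delta\langle Aa,z\rangle+\langle A\Delta a,\Delta z\rangle.\tag{17}$$

*Step 1: An energy inequality.* By (4), (15) and $1+\nu'\le1/\theta$,
$$\langle s,z^+\rangle=(1+\nu')\langle s,q^+\rangle-\nu'\langle s,q\rangle\ge\psi(q^+)+\nu'\Delta\psi(q)+\psi^*(s)-J.$$
In addition,
$$2\langle\Delta z,z^+\rangle=\Delta\|z\|^2+\|\Delta z\|^2,\qquad\|z^+\|^2\ge\|q^+\|^2+\nu'\big(\Delta\|q\|^2+\|\Delta q\|^2\big).$$
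Pair the first equation of (15) with $z^+$, and apply the last inequality to half of $\mu\|z^+\|^2$. With $S=\frac{\mu\nu}2\|z\|^2+\nu'g(q)$, this gives
$$\langle Ax,z^+\rangle\ge\Delta S+\tfrac\mu2\|z^+\|^2+g(q^+)+\psi^*(s)+3J.\tag{18}$$

Next pair (2) with $x^+/\eta$ and use (17) with $a=x$:
$$0=\tfrac1{2\eta}\big(\Delta\|x\|^2+\|\Delta x\|^2\big)+\langle\nabla f(x),x^+\rangle+\langle Ax,z^+\rangle+\Delta\langle Ax,z\rangle+\langle A\Delta x,\Delta z\rangle.$$
By (4) and (16),
$$\begin{aligned}\langle\nabla f(x),x^+\rangle&\ge f(x^+)+f^*(\nabla f(x))-\tfrac1{4\eta}\|\Delta x\|^2,\\ \langle A\Delta x,\Delta z\rangle&\ge-\tfrac1{4\eta}\|\Delta x\|^2-2J.\end{aligned}$$
Substituting these bounds and (18), we obtain $\Delta V\le-D$, where
$$\begin{aligned}V&=N+\langle Ax,z\rangle,\qquad N=\tfrac1{2\eta}\|x\|^2+S,\\ D&=\tfrac\mu2\|z^+\|^2+g(q^+)+\psi^*(s)+f(x^+)+f^*(\nabla f(x))+J.\end{aligned}$$
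By (16), $\frac12N\le V\le\frac32N$. Hence
$$\textstyle\sum D\le V^0.\tag{19}$$
All terms of $D$ are nonnegative, so $z$, $q$ and $s$ are square summable. So is $x$, by (15). This justifies the infinite sums below.

*Step 2: The moving average of $x$.* For a sequence $a$, define $\bar a^0=0$ and $\bar a^+=(1-\theta)\bar a+\theta a$. If $\chi\ge0$ is convex and $\chi(0)=0$, Jensen's inequality gives
$$\textstyle\sum\chi(\bar a)\le\sum\chi(a).\tag{20}$$
The first equation of (15) says $\mu z^+=(1-\theta)\mu z+\theta(Ax-s)$. Therefore
$$A\bar x=\mu\tilde z+\bar s,\qquad\tilde z^k=z^k-(1-\theta)^kz^0.\tag{21}$$
Here $\tilde z^0=0$, while $\mu\sum\|z^+\|^2\le2V^0$ by (19), and
$$\mu\sum(1-\theta)^{2k+2}\|z^0\|^2\le\tfrac{\mu\nu}2\|z^0\|^2\le2V^0.$$
Thus $\mu\sum\|\tilde z\|^2\le8V^0$. Also $\sum\|\bar s\|^2\le\sum\|s\|^2\le2\beta V^0$, by (20), Proposition 1 and (19). The triangle inequality in (21) gives
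$$\sum\|\bar x\|^2\le\frac{(\sqrt{8\mu}+\sqrt{2\beta})^2}{\sigma_{\min}^2}V^0\le\frac{18}{\mu_p}V^0.\tag{22}$$

*Step 3: From $\bar x$ to $x$.* Let $d=x-\bar x$, so that $\Delta\bar x=\theta d$. Since $\sum\Delta\langle x,\bar x\rangle=0$, we have $\theta\sum\langle x,d\rangle=-\sum\langle\Delta x,\bar x^+\rangle$. Substitute (2), then (17) with $a=\bar x$, then (21):
$$\frac\theta\eta\sum\langle x,d\rangle=\sum\langle\nabla f(x),\bar x^+\rangle+\mu\sum\langle\tilde z,z^+\rangle+\sum\langle\bar s,z^+\rangle+\theta\sum\langle Ad,\Delta z\rangle.\tag{23}$$
We bound the four terms on the right.

- By (4), (20) and (19), the first is at most $\sum f^*(\nabla f(x))+\sum f(x)\le V^0+f(x^0)\le2V^0$. The last step uses $f(x^0)\le\|x^0\|^2/(4\eta)$.
- By Cauchy–Schwarz and Step 2, the second is at most $4V^0$.
- For the third, (15) and summation by parts give
$$\sum\langle\bar s,z^+\rangle=\sum\langle\bar s-\nu'\Delta\bar s,q^+\rangle=\sum\big\langle(1+\nu'\theta)\bar s-\nu'\theta s,\ q^+\big\rangle.$$
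Here $0\le\nu'\theta\le1$. By (4), $\langle\bar s,q^+\rangle\le\psi^*(\bar s)+\psi(q^+)$ and $\langle s,q^+\rangle\ge-\delta\ge-J$. Using (20) for $\psi^*$ and $\psi\le g$, the third term is at most $2\sum D\le2V^0$.
- By (16), the fourth is at most $\frac\theta{4\eta}\sum\|d\|^2+2\theta\sum J\le\frac\theta{4\eta}\sum\|d\|^2+V^0$.

Insert $2\langle x,d\rangle=\|x\|^2+\|d\|^2-\|\bar x\|^2$ on the left of (23), which absorbs the terms in $\|d\|^2$. With (22), we obtain
$$\frac1{2\eta}\sum\|x\|^2\le\frac1{2\eta}\sum\|\bar x\|^2+\frac9\theta V^0\le9\Big(\frac1{\eta\mu_p}+\frac1\theta\Big)V^0.\tag{24}$$

*Step 4: Exponential decay.* We have $S^+\le\nu D$ and $1+\frac32\nu\le\frac3{2\theta}$. So (19) and (24) give
$$\sum V\le V^0+\tfrac32\sum N^+\le\Lambda V^0,\qquad\Lambda=15\Big(\frac1{\eta\mu_p}+\frac1\theta\Big).$$
The initial state was arbitrary, so $\Sigma_k:=\sum_{j\ge k}V^j\le\Lambda V^k$ for every $k$. Then $\Sigma_{k+1}=\Sigma_k-V^k\le(1-1/\Lambda)\Sigma_k$, and
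$$V^k\le\Lambda(1-1/\Lambda)^kV^0.$$
Since $V$ dominates a positive multiple of $\|x\|^2+\|z\|^2$, we conclude that $T(\mathcal G,\eta)\le2\Lambda$. Finally, $1/(\eta\mu_p)=2\kappa_f+8\theta\kappa$. ∎

## References

[1] S. Han. Gradient methods with dynamic inexact oracles. arXiv:2007.01206, 2020.

[2] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[3] H. C. Elman and G. H. Golub. Inexact and preconditioned Uzawa algorithms for saddle point problems. *SIAM J. Numer. Anal.*, 31, 1994.

[4] Z.-Z. Bai, B. N. Parlett, and Z.-Q. Wang. On generalized successive overrelaxation methods for augmented linear systems. *Numer. Math.*, 102, 2005.

[5] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 171, 2018.

[6] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.

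[7] D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

[8] M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[10] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, 2nd edition, 1990.

[11] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, 158, 2013.

[12] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*, 38, 2013.

[13] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40, 2011.

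[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Y. Chen, G. Lan, and Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 24, 2014.

[16] D. Kovalev, A. Gasnikov, and P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. arXiv:2112.15199.

[17] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[18] P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control*, 30, 1985.

[19] A. Sarlette. Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402, 2014.

[20] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

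[21] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6, 1968.

[22] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
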